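# Two-level overlapping Schwarz methods with unpenalized economical coarse bases: how large must the patches be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Wang, Shu and Peng proposed a two-level overlapping Schwarz (TL-OS) preconditioner whose coarse basis functions solve plain Dirichlet problems on patches of $k$ layers of subdomains, without the penalty term of constrained energy minimization. We determine how large $k$ must be. We consider linear finite elements for scalar diffusion on uniformly meshed boxes in dimension $d\ge2$, with $n$ subdomains along the shortest side. Suppose that the data are periodic with the subdomain grid and that the auxiliary loads are nondegenerate. Then, for fixed contrast and relative overlap, the condition number has exact order $1+n^2/k^4$, uniformly in the fine mesh size. So $k\gtrsim\sqrt n$ is necessary and sufficient for scalability, whereas order $\log n$ suffices with the penalty. The lower bound does not need periodicity, but the upper bound does: for planar two-phase coefficients of one fixed contrast, with constant auxiliary functions, the condition number is unbounded even though every patch covers half of the domain. Finally, on a fixed mesh and under the same nondegeneracy, we characterize robustness in the contrast for box inclusions made of whole subdomains.

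## 1. Introduction

An overlapping Schwarz method is scalable only if its coarse space captures the slowly varying functions [TW]. For heterogeneous coefficients, one way to achieve this is to select auxiliary functions by local eigenproblems and to extend them by constrained energy minimization [CEL]. Wang, Chung and Kim [WCK] used such extensions, with the constraints imposed by a penalty, as the coarse basis $\bar\psi$ of a TL-OS method. These functions decay exponentially, so they can be computed on patches of $k$ layers of subdomains. The estimates in [WCK, LWSP] have the form
$$
\kappa(B_{k,\bar\psi}^{-1}A_h)\le C\big(1+k^dE^{-k/2}(1+C_p)\big),\qquad E>1, \tag{1.1}
$$
where $C_p$ is a global Friedrichs constant. If the contrast and the subdomain meshes are fixed and there are $n$ subdomains per direction, then $C_p=O(n^2)$, and order $\log n$ layers suffice.

Lu, Wang, Shu and Peng [LWSP] observed that dropping the penalty does not change the global coarse space. They localized the unpenalized basis $\psi$ and obtained an economical preconditioner $B_{k,\psi}^{-1}$ that needs only the sparse stiffness matrix. In their experiments it is more stable than $B_{k,\bar\psi}^{-1}$. They prove (1.1) for $\bar\psi$ and remark, without proof, that a similar analysis applies to $\psi$. However, $\psi$ is a Green potential and does not decay exponentially, so any good behavior must come from cancellation among the truncated potentials. We ask how much cancellation there is.

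Other bases of local potentials are designed to decay. Owhadi and Zhang [OZ] add a zeroth order term and reach optimal Galerkin accuracy with patches of diameter $\sqrt H\log(1/H)$, where $H$ is the coarse mesh size. Their Remark 3.5 reports experiments without that term. Hauck and Peterseim [HP] optimize the load over each patch, and their conjectured local decay rate was recently proved for interior Cartesian patches [HMP]. In the negative direction, Ye [Y] bounds from below the worst-case Galerkin error of constructions with a fixed number of layers and basis functions per element. None of these results estimates the condition number for the basis $\psi$, and we know of no such estimate in the literature.

In this paper we first prove a lower bound for general Hermitian problems, assuming that the auxiliary loads are visible inside their subdomains (Assumption 1). We then apply it to linear elements on uniformly meshed boxes, $d\ge2$. For data that are periodic with the subdomain grid (Assumption 2), we prove a matching upper bound. Under both assumptions,
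$$
c\Big(1+\frac{n^2}{k^4}\Big)\le\kappa(B_{k,\psi}^{-1}A_h)\le C\,\frac H\delta\Big(1+\frac{n^2}{k^4}\Big). \tag{1.2}
$$
Here $\delta$ is the overlap, and $c,C$ depend only on $d$, the contrast and the constants in the assumptions. In particular, no estimate of the form (1.1) holds for $\psi$, even for the Laplacian. On a cube with $N$ subdomains, each patch must contain order $\sqrt N$ of them.

The upper bound starts from the fact that a function orthogonal to the coarse space has a mean value property for one patch around each interior subdomain. We prove a quantitative relative of the Volterra–Kellogg converse mean value theorem (see [NV]). The proof uses two devices from periodic homogenization, correctors and differences over a period [AL, MS].

We also treat two kinds of nonperiodic coefficients. A planar example of fixed contrast, with constant auxiliary functions, shows that the upper bound fails without periodicity, even for $k=n$. For box inclusions made of whole subdomains, on a fixed mesh and under Assumption 1, the method is robust in the contrast exactly when no interior inclusion is more than $2k-1$ subdomains wide. This criterion agrees with the experiments of [LWSP].

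Section 2 contains the preconditioner and the general lower bound. Section 3 proves (1.2), and Section 4 treats the nonperiodic coefficients.

## 2. Hermitian variational problem and the economical TL-OS preconditioner

### 2.1. The preconditioner

Let $V_h$ be a finite-dimensional space of functions on $\Omega$. Let $\{\Omega_i\}$ be a nonoverlapping partition into $N$ subdomains, with overlapping extensions $\Omega_i'$. Let $a_i$ and $s_i$ be Hermitian positive semidefinite forms that depend only on restrictions to $\Omega_i$. We assume that $a=\sum_ia_i$ is positive definite, with operator $A_h$ and norm $|\cdot|_a$, and that $s_i$ is definite on the kernel of $a_i$ in $V_h|_{\Omega_i}$. Write $V_h(\omega)$ for the functions of $V_h$ that vanish outside $\omega$, and $P_\omega$ for the $a$-orthogonal projection onto $V_h(\omega)$.

Given a threshold $\Lambda>1$, the space $V_{aux}^{(i)}\subset V_h|_{\Omega_i}$ is spanned by the eigenfunctions of
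$$
s_i(\phi,v)=\lambda\,a_i(\phi,v),\qquad\forall v\in V_h|_{\Omega_i},
$$
with $\lambda\ge\Lambda$, including the kernel of $a_i$ ($\lambda=\infty$). Let $\pi_i$ be the $s_i$-orthogonal projection onto it.

The patch $\omega_i$ consists of $\Omega_i$ and $k\ge1$ layers of neighboring subdomains. Each $\phi\in V_{aux}^{(i)}$ defines $\psi\in V_h(\omega_i)$ by
$$
a(\psi,v)=s_i(\phi,v),\qquad\forall v\in V_h(\omega_i). \tag{2.1}
$$
Let $V_0^k$ be the span of all these functions, and $P_0$ the $a$-orthogonal projection onto it. The preconditioned operator of [LWSP] is
$$
B_{k,\psi}^{-1}A_h=P_0+\sum_iP_{\Omega_i'},
$$
and we denote its condition number by $\kappa_k$.

### 2.2. A lower bound for the condition number

The next assumption says that no auxiliary load is concentrated on the boundary of its subdomain. It is a bubble function condition of the kind used in [CEL].

**Assumption 1.** There is $\gamma>0$ such that
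$$
\sup_{0\ne\beta\in V_h(\Omega_i)}\frac{|s_i(\phi,\beta)|}{|\beta|_a}\ge\gamma\|\phi\|_{s_i}\qquad\text{for all }i\text{ and }\phi\in V_{aux}^{(i)}.
$$

**Lemma 2.1.** Let Assumption 1 hold. If $v=\sum_i\psi_i$, where $\psi_i$ solves (2.1) with $\phi_i\in V_{aux}^{(i)}$, then $\gamma^2\sum_i\|\phi_i\|_{s_i}^2\le|v|_a^2$.

*Proof.* Let $\beta\in V_h(\Omega_i)$. If $\Omega_i\subset\omega_l$, then $a(\psi_l,\beta)=s_l(\phi_l,\beta)$, which is zero unless $l=i$. Otherwise $\psi_l$ vanishes on $\Omega_i$. Hence $a_i(v,\beta)=s_i(\phi_i,\beta)$, so $\gamma^2\|\phi_i\|_{s_i}^2\le a_i(v,v)$. Now sum over $i$. ∎

**Theorem 2.2.** Under Assumption 1, every nonzero $w\in V_h$ satisfies
$$
\kappa_k\ge\frac{|w|_a^2}{\sum_i\big(|P_{\Omega_i'}w|_a^2+\gamma^{-2}\|\pi_iP_{\omega_i}w\|_{s_i}^2\big)}. \tag{2.2}
$$

*Proof.* For $v$ as in Lemma 2.1, we have $a(v,w)=\sum_is_i(\phi_i,\pi_iP_{\omega_i}w)$. The lemma therefore gives $|P_0w|_a^2\le\gamma^{-2}\sum_i\|\pi_iP_{\omega_i}w\|_{s_i}^2$. The smallest eigenvalue of $B_{k,\psi}^{-1}A_h$ is at most the Rayleigh quotient of $w$, and the largest is at least $1$. ∎

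## 3. Condition number estimates for the second order elliptic problem

We scale lengths so that $H=1$. Let $d\ge2$ and $\Omega=\prod_{p=1}^d(0,n_p)$, with integers $n_p$ and $n=\min_pn_p\ge3$. The subdomains are the cubes $\Omega_i=i+(0,1)^d$, $i\in\mathbb Z^d$, contained in $\Omega$. We call $\Omega_i\subset\Omega$ *floating* if its closure does not meet $\partial\Omega$.

Let $1/h\ge2$ be an integer, and split each cube of the grid $h\mathbb Z^d$ into $d!$ simplices in the standard (Kuhn) way. Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space. Set $\Omega_i'=(i+(-\delta,1+\delta)^d)\cap\Omega$, where $\delta\le1/2$ is a positive multiple of $h$, and
$$
a_i(u,v)=\int_{\Omega_i}\rho\nabla u\cdot\nabla v,\qquad s_i(u,v)=\int_{\Omega_i}\sigma uv,\qquad1\le\rho\le\eta,\quad\sigma\ge0.
$$
Constants in $\lesssim$ depend only on $d$, $\eta$ and the constant $C_g$ introduced below.

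Once the auxiliary spaces are selected, rescaling $s_i$ does not change $V_0^k$. We therefore normalize $\int_{\Omega_i}\sigma=1$. On a floating subdomain $1\in V_{aux}^{(i)}$, and $g_i:=s_i(1,\cdot)$ is a probability measure on the nodes of $\bar\Omega_i$.

The weight of [LWSP] is $\sigma=\rho\sum_l|\nabla\theta_l|^2$, where $\theta_l$ is the inverse multiplicity at the nodes of $\Omega_l'$. In a floating subdomain it is supported in $2d$ flat layers of thickness $h$, at distances between $\delta-h$ and $\delta$ from the faces. After normalization it is of order $1/h$ there.

Assumption 1 holds in the following two cases.

* The weight is that of [LWSP], and $\Lambda$ exceeds all finite eigenvalues, so that only the constants on floating subdomains are selected. Testing with the interpolant of $\operatorname{dist}(\cdot,\partial\Omega_i)$ gives $\gamma\gtrsim\delta$.
* The weight lies between two fixed positive constants, $\Lambda>1$ is arbitrary, and $h$ is small. Then $\|\phi\|_{H^1(\Omega_i)}\le C\|\phi\|_{s_i}$ on $V_{aux}^{(i)}$. Cutting $\phi$ off within distance $t\ge h$ of $\partial\Omega_i$ gives $\beta$ with $\|\phi-\beta\|_{s_i}\le C\sqrt t\,\|\phi\|_{s_i}$ and $|\beta|_a\le Ct^{-1}\|\phi\|_{s_i}$. A small fixed $t$ suffices.

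### 3.1. Preliminaries and the lower bound

Extend $\rho$ to $\mathbb R^d$ with the same bounds, and extend elements of $V_h$ by zero. We identify piecewise linear functions with their values on $h\mathbb Z^d$, and take products and other nonlinear operations nodewise. Distances are in the maximum norm. The open cube of radius $r$ about $x$ is $Q(x,r)$, with radii rounded to multiples of $h$. We write $\|\cdot\|$ for the $L^2$ norm, $\|v\|_1^2=\|v\|^2+|v|_a^2$, and $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$. A set in a subscript restricts a norm.

On a Kuhn simplex each partial derivative is a difference quotient along a grid edge. Hence $a(u,v)=\langle Au,v\rangle$, where
$$
Au(x)=\sum_{y\sim x}c_{xy}\big(u(x)-u(y)\big),\qquad h^{d-2}\le c_{xy}=c_{yx}\le\eta h^{d-2},
$$
and $y$ runs over the $2d$ nearest neighbors of $x$. So the maximum principle holds. We call $u$ harmonic where $Au=0$ and subharmonic where $Au\le0$.

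For a bounded region $\omega$, let $G_\omega\nu$ solve $Au=\nu$ in $\omega$ with $u=0$ outside. The harmonic replacement is $\mathcal H_\omega f=f-G_\omega Af$. It equals $f-P_\omega f$ if $f\in V_h$ and $\omega\subset\Omega$.

Expanding edge by edge gives two identities:
$$
\Gamma(u)(x):=\sum_{y\sim x}c_{xy}(u(x)-u(y))^2=\big(2uAu-A(u^2)\big)(x), \tag{3.1}
$$
$$
a(f,f)-a(u,f^2/u)=\sum_{\{x,y\}}c_{xy}u(x)u(y)\Big(\frac{f(x)}{u(x)}-\frac{f(y)}{u(y)}\Big)^2\qquad(u>0). \tag{3.2}
$$

We use Caccioppoli's inequality and the following standard estimates for uniformly elliptic conductances [D1, D2, CG]. They hold at all scales, with constants depending only on $d$ and $\eta$.

* **(H)** If $u\ge0$ is harmonic in $Q(x,2r)$, then $\max_{Q(x,r)}u\lesssim\min_{Q(x,r)}u$.
* **(M)** If $u\ge0$ is subharmonic in $Q(x,r)$, then $u(x)\lesssim r^{-d/2}\|u\|_{Q(x,r)}$.
* **(G)** If $\omega$ lies in a cube of radius $R$, its Green function satisfies $G_\omega(x,y)\lesssim R^{1/2}(h+|x-y|)^{3/2-d}$.

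The last is a weak form of the usual Green function bound, and it follows from (H). By monotonicity we may replace $\omega$ by the concentric cube of radius $3R$. Then $u=G_\omega(x,\cdot)$ satisfies $|\min(u,t)|_a^2\le t$. By (H), $u\ge t:=cu(y)$ on a set of volume $\gtrsim(h+|x-y|)^d$. Sobolev's inequality with exponent $4d/(2d-3)$, applied to $\min(u,t)$, gives (G).

**Theorem 3.1.** Under Assumption 1, every coefficient $1\le\rho\le\eta$ satisfies
$$
\kappa_k\gtrsim\min(1,\gamma^2)\,n^2/k^4 .
$$

*Proof.* Apply (2.2) to the solution $w\in V_h$ of $a(w,v)=\int_\Omega v$. Testing with the interpolant of $\prod_p\sin(\pi x_p/n_p)$ gives $|w|_a^2\gtrsim n^2N$. Friedrichs' inequality gives $|P_{\Omega_i'}w|_a\lesssim1$. Integrating (G) gives $0\le P_{\omega_i}w\lesssim k^2$, so $\|\pi_iP_{\omega_i}w\|_{s_i}\lesssim k^2$. ∎

### 3.2. A variance inequality for periodic data

The following assumption is in force for the rest of Section 3.

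**Assumption 2.** The coefficient $\rho$ is $\mathbb Z^d$-periodic. The measures $g_i$ of the floating subdomains are translates of one measure, which gives each cube of radius $r\ge h$ mass at most $C_gr^{d-1}$.

For periodic $\rho$ and the weight of [LWSP], this holds with $C_g$ depending only on $d$ and $\eta$. By translation we define $g_i$ for all $i\in\mathbb Z^d$, and we put $\bar f_i=\langle g_i,f\rangle$. The $\ell^2(\mathbb Z^d)$ norm is denoted by $|\cdot|_2$.

Let $Q_i=i+(-2,3)^d$. We call a nodal measure $\nu\ge0$ *tame* if $G_{Q_i}\nu\lesssim1$ for all $i$. By (G), both $g^*=\sum_ig_i$ and the uniform measure $h^d$ are tame. This notion keeps our constants independent of $h$.

**Lemma 3.2.**

(a) If $\nu$ is tame, then
$$
\sum_{x\in\bar\Omega_i}\nu(x)f(x)^2\lesssim\|f\|_{1,Q_i}^2,\qquad\sum_{x\in\bar\Omega_i}\nu(x)(f(x)-\bar f_i)^2\lesssim|f|_{a(Q_i)}^2 .
$$

(b) If $|Au|$ is tame and $u$ has oscillation $\lesssim1$ on each $\bar Q_i$, then $\Gamma(u)$ is tame.

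(c) Let $\nu,\nu'$ be periodic and tame, with equal mass per period. Then $A\chi=\nu-\nu'$ has a periodic solution with $0\le\chi\lesssim1$, and $\|\chi f\|_1\lesssim\|f\|_1$ for all $f$.

*Proof.* (a) Taking $u=1+G_{Q_i}\nu$ in (3.2) gives $\langle\nu,f^2\rangle\lesssim|f|_a^2$ for $f$ vanishing outside $Q_i$. A cutoff yields the first inequality. For the second, subtract the mean of $f$ over $Q_i$, apply the first to $\nu$ and to $g_i$, and use Poincaré's inequality.

(b) Subtract a constant so that $|u|\lesssim1$ on $\bar Q_i$. By (3.1),
$$
G_{Q_i}\Gamma(u)=2G_{Q_i}(uAu)-u^2+\mathcal H_{Q_i}(u^2)\lesssim1 .
$$

(c) Choose the solution with minimum zero. Then $\mathcal H_{Q_0}\chi\ge0$ differs from $\chi$ by $O(1)$, so (H) gives $\chi\lesssim1$. Moreover $|\chi f|_a^2\lesssim|f|_a^2+\langle\Gamma(\chi),f^2\rangle$, and (a) and (b) bound the last term. ∎

The next lemma is a discrete version of the boundary Lipschitz estimate of [AL].

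**Lemma 3.3.** Let $\Sigma$ be a closed half-space bounded by a coordinate plane of the grid, let $x$ be a node at distance $t$ from $\Sigma$, and let $r\ge1$. If $u\ge0$ vanishes on $\Sigma$ and is subharmonic in $Q(x,r)\setminus\Sigma$, then
$$
u(x)\lesssim\frac{1+t}{r}\max_{\bar Q(x,r)}u .
$$

*Proof.* We may assume $0<t\le r$ and $\Sigma=\{s\le0\}$, where $s=y_1-x_1+t$. Let $\chi_p$ be the periodic function with minimum zero for which $y_p+\chi_p$ is harmonic. Applying (H) to $y_p+\chi_p+2$ in $Q_0$ gives $\chi_p\lesssim1$.

Put $X_1=s+\chi_1$ and $X_p=y_p-x_p+\chi_p$ for $p\ge2$. The measures $\Gamma(X_p)=-A(X_p^2)$ are periodic, and tame by Lemma 3.2(b). Their masses per period lie in $[2,2\eta]$, by Jensen's inequality and the minimizing property of $\chi_p$. By Lemma 3.2(c), there are $\alpha\asymp1$ and a periodic $\chi=O(1)$ such that
$$
\Phi=\sum_{p\ge2}X_p^2-\alpha X_1^2+\chi+(2\alpha+1)rX_1+Cr
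$$
is harmonic.

For a large enough $C\lesssim1$, we have $\Phi\ge\sum_{p\ge2}(y_p-x_p)^2+rs$ on $\bar Q(x,r)\cap\{s\ge0\}$. Thus $\Phi\ge0$ there, and $\Phi\ge r^2$ on $\partial Q(x,r)\setminus\Sigma$. Since $\Phi(x)\lesssim r(1+t)$, the maximum principle finishes the proof. ∎

Let $\omega_i^*=i+(-k,k+1)^d$, so that $\omega_i=\omega_i^*\cap\Omega$. Define the exit measures
$$
\langle\mu_i,f\rangle=\langle g_i,\mathcal H_{\omega_i}f\rangle\quad(\Omega_i\text{ floating}),\qquad\langle\mu_i^*,f\rangle=\langle g_i,\mathcal H_{\omega_i^*}f\rangle\quad(i\in\mathbb Z^d).
$$
They are probability measures on $\partial\omega_i$ and $\partial\omega_i^*$. By the maximum principle, $\mu_i\le\mu_i^*$ on $\partial\omega_i^*$. Taking $\phi=1$ and $v=P_{\omega_i}w$ in (2.1) gives the mean value property
$$
w\perp_aV_0^k\quad\Longrightarrow\quad\bar w_i=\langle\mu_i,w\rangle\ \text{ for every floating }\Omega_i. \tag{3.3}
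$$

In Lemmas 3.4, 3.5, 3.7 and 3.8 we assume $k\ge k_0$, where $k_0=k_0(d,\eta,C_g)$ is large. Put $\mu^*=\sum_i\mu_i^*$ and $m_j=\mu_0^*(j+[0,1)^d)$. A hat denotes the Fourier series of a sequence on $\mathbb Z^d$.

**Lemma 3.4.** The measure $\mu^*$ is tame. There is $\xi_0\gtrsim1$ such that
$$
1-|\hat m(\xi)|^2\gtrsim\min(1,k^2|\xi|^2)\qquad\text{for }|\xi|\le\xi_0 .
$$

*Proof.* The function $\psi_i^*=G_{\omega_i^*}g_i$ satisfies $A\psi_i^*=g_i-\mu_i^*$ on the whole grid. By (G), it is $O(k^{2-d})$ at distance at least $k/4$ from $\Omega_i$. By Lemma 3.3, it is $O(k^{1-d})$ within distance $5$ of $\partial\omega_i^*$. So if $Q_l$ meets $\partial\omega_i^*$, then
$$
G_{Q_l}\mu_i^*=\mathcal H_{Q_l}\psi_i^*-\psi_i^*\lesssim k^{1-d}.
$$
Each $Q_l$ meets $O(k^{d-1})$ of these boundaries, so $\mu^*$ is tame. The measure $k^{d-1}\mu_0^*$ is also tame, so $m_j\lesssim k^{1-d}$ by Lemma 3.2(a).

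Each face of $\omega_0^*$ has $\mu_0^*$-mass at least some $c_0\gtrsim1$. Indeed, Lemma 3.3 shows that the harmonic measure of the face is at least $1/2$ at distance $ck$ from its center, for a small $c$. A chain of applications of (H) carries this bound to $\bar\Omega_0$.

Let $\xi\ne0$, say $|\xi|=|\xi_1|$, and put $\tau=\min(1,k|\xi|)$. Since $d\ge2$, some face is parallel to $e_1$. The indices $j$ of the cells meeting it form $O(k^{d-2})$ segments of length $O(k)$ in direction $e_1$.

Fix $l\in\mathbb Z^d$, and call such an index $j$ bad if $\operatorname{dist}(\xi\cdot(j-l),2\pi\mathbb Z)\le\varepsilon\tau$. The number of bad indices in one segment is
$$
\lesssim(1+k|\xi|)(1+\varepsilon\tau/|\xi|)\lesssim1+k|\xi|+\varepsilon k .
$$
So the bad indices have total mass $\lesssim k^{-1}+|\xi|+\varepsilon$. This is below $c_0/2$ if $k_0^{-1}$, $\xi_0$ and $\varepsilon$ are small. Therefore
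$$
1-|\hat m(\xi)|^2=\sum_{l,j}m_lm_j\big(1-\cos\xi\cdot(j-l)\big)\gtrsim\tau^2 .\qquad∎
$$

Both $\mu^*$ and $g^*$ are periodic with unit mass per period. From now on, $\chi$ denotes the solution of $A\chi=\mu^*-g^*$ given by Lemma 3.2(c). For finitely supported $f$, set
$$
\mathcal E(f)=\int_{[-\pi,\pi]^d}\min(1,k^2|\xi|^2)\,\big|\hat{\bar f}(\xi)\big|^2\,d\xi .
$$

**Lemma 3.5.** Let $f$ have finite support. Suppose that $\bar f_i=\langle\nu_i,f\rangle+q_i$ for every $i\in\mathbb Z^d$, with measures $0\le\nu_i\le\mu_i^*$. Then
$$
\mathcal E(f)\lesssim|f|_a^2+|a(f,\chi f)|+\sum_i|\bar f_iq_i| .
$$

*Proof.* Let $f_\pm$ be the positive and negative parts of $f$. Since $|\langle\nu_i,f\rangle|\le\max_\pm\langle\mu_i^*,f_\pm\rangle$,
$$
\langle\mu_i^*,f^2\rangle-\langle\nu_i,f\rangle^2\ge\operatorname{Var}_{\mu_i^*}f_++\operatorname{Var}_{\mu_i^*}f_-\ge\tfrac12\operatorname{Var}_{\mu_i^*}f .
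$$
By hypothesis, $\langle\nu_i,f\rangle^2\ge\langle g_i,f^2\rangle-\operatorname{Var}_{g_i}f-2|\bar f_iq_i|$. Summing over $i$ and using Lemma 3.2(a), we get
$$
\tfrac12\sum_i\operatorname{Var}_{\mu_i^*}f\le\langle A\chi,f^2\rangle+C|f|_a^2+2\sum_i|\bar f_iq_i| .
$$
By (3.1), $\langle A\chi,f^2\rangle=2a(f,\chi f)-\langle\Gamma(f),\chi\rangle$, and the last term is $O(|f|_a^2)$.

Let $f^\flat$ equal $\bar f_j$ on $j+[0,1)^d$. Since $\mu^*$ is tame, $\langle\mu^*,(f-f^\flat)^2\rangle\lesssim|f|_a^2$. Parseval's identity then gives
$$
(2\pi)^{-d}\int(1-|\hat m|^2)\big|\hat{\bar f}\big|^2=\sum_i\operatorname{Var}_{\mu_i^*}f^\flat\lesssim\sum_i\operatorname{Var}_{\mu_i^*}f+|f|_a^2 .
$$
By Lemma 3.4, this controls the part of $\mathcal E(f)$ with $|\xi|\le\xi_0$. The remaining part is $\lesssim\sum_{i,p}(\bar f_{i+e_p}-\bar f_i)^2\lesssim|f|_a^2$. ∎

### 3.3. The upper bound

We shall apply Lemma 3.5 to a function $w\perp_aV_0^k$ and to its differences $D_pw=w(\cdot+e_p)-w$. Define
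$$
[w]=\sup_{0\ne v\in V_h}\frac{a(w,v)}{\|v\|_1},\qquad S_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}.
$$

**Lemma 3.6.** For every $w\in V_h$ and $0<\varepsilon<1$,
$$
\|w\|_{1,S_4}+|D_pw|_a\le\varepsilon|w|_a+C_\varepsilon[w], \tag{3.4}
$$
$$
|w|_a\lesssim[w]+\sum_p\big|\overline{D_pw}\big|_2 . \tag{3.5}
$$

*Proof.* Let $R\ge10$, $T=\Omega\cap\{x_1<4R\}$ and $u=\mathcal H_Tw$. Then $|u|_a\le|w|_a$, and Friedrichs' inequality gives $\|w-u\|_1\lesssim R^2[w]$. The function $|u|$ is subharmonic in $\{x_1<4R\}$. For $0\le x_1\le6$, Lemma 3.3 and (M) give $u(x)^2\lesssim R^{-2-d}\|u\|_{Q(x,3R)}^2$. Integrating in $x$,
$$
\|u\|_{\{x_1<6\}}^2\lesssim R^{-3}\|u\|_T^2\lesssim R^{-1}|w|_a^2 .
$$
Caccioppoli's inequality gives the same bound for the energy of $u$ in $\{x_1<4\}$. The other faces of $\Omega$ are treated alike. Taking $R$ large bounds the first term of (3.4).

Let $\zeta=\min(1,\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega))$. Splitting any finitely supported $v$ as $\zeta v+(1-\zeta)v$ gives
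$$
|a(w,v)|\lesssim\Theta\|v\|_1,\qquad\Theta:=[w]+|w|_{a(S_2)}. \tag{3.6}
$$
Take $v=(D_pw)(\cdot-e_p)-D_pw$. By periodicity $a(w,v)=|D_pw|_a^2$, while $\|v\|_1\lesssim|D_pw|_a$. Hence $|D_pw|_a\lesssim\Theta$, which completes (3.4).

Finally, let $\tilde w$ be the multilinear interpolant of the values $\bar w_i$ at the points $i\in\mathbb Z^d$. Then $|\tilde w|_a\lesssim\sum_p|\overline{D_pw}|_2$, and $\|w-\tilde w\|_1\lesssim|w|_a$ by Lemma 3.2(a). Write $|w|_a^2=a(w,w-\tilde w)+a(w,\tilde w)$ and apply (3.6). Absorbing $|w|_{a(S_2)}$ by (3.4) gives (3.5). ∎

Away from $\partial\Omega$, the differences inherit (3.3) by periodicity. The next lemma estimates the defect caused by the truncated patches.

**Lemma 3.7.** Let $w\perp_aV_0^k$, $z=D_pw$, $0<\varepsilon<1$ and $k\ge\varepsilon^{-2}$. Then $\bar z_i=\langle\nu_i,z\rangle+q_i$ for all $i\in\mathbb Z^d$, where $0\le\nu_i\le\mu_i^*$ and
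$$
|q|_2\lesssim\varepsilon|w|_a+C_\varepsilon\big([w]+k^{-1}\|w\|_{S_{3k}}\big).
$$

*Proof.* Take $p=1$, and write $e=e_1$, $D=D_1$ and $j=i+e$. If $\Omega_i$ or $\Omega_j$ is not a floating subdomain, put $\nu_i=0$. By Lemma 3.2(a), these indices contribute $O(\|w\|_{1,S_4})$ to $|q|_2$, and (3.4) applies.

For the other indices, (3.3) gives $\bar z_i=T(w)$, where
$$
T(f)=\langle\mu_j,f\rangle-\langle\mu_i,f\rangle .
$$
The boxes $\omega_i$ and $\omega_j$ have the same cross-section. Their left faces either both lie in $\{x_1=0\}$, in which case we call the left side *fixed*, or they lie in the left faces of $\omega_i^*$ and $\omega_j^*$. The same alternative holds on the right.

Let $u=\mathcal H_{\omega_j}f$. If the right side is not fixed, then $\omega_i+e\subset\omega_j$, and periodicity gives
$$
T(f)=\langle\mu_i,Df\rangle+\langle\mu_i,(u-f)(\cdot+e)\rangle . \tag{3.7}
$$
If the left side is fixed, then $\omega_i\subset\omega_j$, and
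$$
T(f)=\langle g_i,Du\rangle+\langle\mu_i,u-f\rangle . \tag{3.8}
$$

If neither side is fixed, (3.7) reads $\bar z_i=\langle\mu_i,z\rangle$. Since $z$ vanishes on the faces of $\Omega$ parallel to $e$, we take $\nu_i=\mu_i|_{\partial\omega_i^*}$ and $q_i=0$.

In the remaining cases we may assume, after reflecting the network, that the left side is fixed. If the right side is also fixed, put $\vartheta=0$. Otherwise let $\vartheta(x_1)$ equal $0$ for $x_1\le k/3$, equal $1$ for $x_1\ge2k/3$, and be linear in between. We use (3.7) for $f=\vartheta w$ when $\vartheta\ne0$, and (3.8) for $f=(1-\vartheta)w$. For either choice of $f$, put $U=k^{-1-d/2}\|u\|_{\omega_j}$.

*The first term of (3.7).* We have $D(\vartheta w)=\vartheta z+w(\cdot+e)D\vartheta$, and both summands vanish on $\partial\omega_i\setminus\partial\omega_i^*$. We take $\nu_i=\vartheta\mu_i|_{\partial\omega_i^*}$. By Jensen's inequality and the tameness of $\mu^*$,
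$$
\sum_i\langle\mu_i,w(\cdot+e)D\vartheta\rangle^2\lesssim k^{-2}\|w\|_{1,S_{3k}}^2\le\varepsilon^2|w|_a^2+k^{-2}\|w\|_{S_{3k}}^2 .
$$

*The last terms of (3.7) and (3.8).* When nonzero, these involve only values of $u$ at distance $1$ from the left and the right face of $\omega_j$, respectively. The corresponding $f$ vanishes within distance $k/3$ of that face and beyond it, so $|u|$ is subharmonic there. By Lemma 3.3 and (M), both terms are $O(U)$.

*The first term of (3.8).* Let $x\in\bar\Omega_i$. The function $u$ is harmonic in $Q(x,k/2)\cap\Omega$ and vanishes outside $\Omega$. So $|u|\lesssim kU$ on $\bar Q(x,k/4)$ by (M).

Consider a node $y\in Q(x,k/8)$. If $y$ and $y+e$ both lie in $\Omega$, then $Du$ is harmonic at $y$. Otherwise both are within distance $1$ of $\mathbb R^d\setminus\Omega$, and Lemma 3.3 gives $|Du(y)|\le CU$. Hence $(|Du|-CU)_+$ is subharmonic in $Q(x,k/8)$. By (M) and Caccioppoli's inequality,
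$$
|Du(x)|\lesssim U+k^{-d/2}|u|_{a(Q(x,k/8+1))}\lesssim U .
$$

*Summation of $U^2$.* Let $Z_j$ be the shell of width $\varepsilon^2k$ inside $\partial\omega_j^*$. Let $\zeta$ be a cutoff that equals $1$ outside $\omega_j^*$ and $0$ on $\omega_j^*\setminus Z_j$. Then $(1-\zeta)f\in V_h(\omega_j)$, so $u=\mathcal H_{\omega_j}(\zeta f)$. Friedrichs' inequality gives $\|u\|_{\omega_j}\lesssim\|\zeta f\|_{\omega_j}+k|\zeta f|_{a(\omega_j)}$. Therefore
$$
U^2\lesssim k^{-d}\big(|w|_{a(Z_j)}^2+\varepsilon^{-4}k^{-2}\|w\|_{\omega_j}^2\big).
$$
Each point lies in $O(\varepsilon^2k^d)$ shells and in $O(k^d)$ patches, and every patch with a fixed side lies in $S_{3k}$. Thus $\sum_iU^2\lesssim\varepsilon^2|w|_a^2+\varepsilon^{-4}k^{-2}\|w\|_{S_{3k}}^2$. ∎

We can now prove the quantitative converse of the mean value property.

**Lemma 3.8.** If $w\perp_aV_0^k$, then $|w|_a\lesssim(1+n/k^2)[w]$.

*Proof.* First apply Lemma 3.5 to $w$. For floating $\Omega_i$, (3.3) allows $\nu_i=\mu_i|_\Omega$ and $q_i=0$. For the other indices take $\nu_i=0$ and $q_i=\bar w_i$; these satisfy $\sum\bar w_i^2\lesssim\|w\|_{1,S_4}^2\lesssim|w|_a^2$. Since $\chi w\in V_h$, we have $|a(w,\chi w)|\lesssim[w]\|w\|_1\lesssim n[w]|w|_a$. Hence
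$$
\mathcal E(w)\lesssim|w|_a^2+n[w]|w|_a . \tag{3.9}
$$

If $\Omega_i\subset S_{3k}$, one of the numbers $\bar w_{i\pm4ke_p}$ is zero. Parseval's identity and Lemma 3.2(a) therefore give
$$
\|w\|_{S_{3k}}^2\lesssim\sum_{i,p}(\bar w_{i+4ke_p}-\bar w_i)^2+|w|_a^2\lesssim\mathcal E(w)+|w|_a^2 . \tag{3.10}
$$

Next apply Lemma 3.5 to $z=D_pw$. Since $|\bar z|_2\lesssim\|z\|_1\lesssim|w|_a$, Lemmas 3.6 and 3.7 give
$$
\mathcal E(z)\lesssim|w|_a\big(|z|_a+|q|_2\big)\lesssim\varepsilon|w|_a^2+C_\varepsilon\big([w]^2+k^{-2}\|w\|_{S_{3k}}^2\big).
$$
Splitting the frequencies at $|\xi|=1/k$ shows that $|\bar z|_2^2\lesssim\mathcal E(z)+k^{-2}\mathcal E(w)$.

Insert these two bounds into (3.5), and fix $\varepsilon$ small enough to absorb the term $\varepsilon|w|_a^2$. With (3.9) and (3.10) we obtain
$$
|w|_a^2\lesssim[w]^2+k^{-2}|w|_a^2+nk^{-2}[w]|w|_a .
$$
For large $k_0$ the middle term is absorbed, and the claim follows. ∎

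**Theorem 3.9.** Under Assumption 2, for every $k\ge1$ and every threshold $\Lambda$,
$$
\kappa_k\lesssim\delta^{-1}\big(1+n^2/k^4\big).
$$

*Proof.* Let $u\in V_h$. For $k\ge k_0$, duality and Lemma 3.8 give
$$
\min_{u_0\in V_0^k}\|u-u_0\|_1=\sup\{a(u,w):w\perp_aV_0^k,\ [w]\le1\}\lesssim(1+n/k^2)|u|_a .
$$
For $k<k_0$, the same bound holds with $u_0=0$ by Friedrichs' inequality.

By the small overlap estimate of Dryja and Widlund (see [TW, Chapter 3]), every $v\in V_h$ is a sum of functions $v_i\in V_h(\Omega_i')$ with $\sum_i|v_i|_a^2\lesssim\delta^{-1}\|v\|_1^2$. Taking $v=u-u_0$, we get
$$
|u_0|_a^2+\sum_i|v_i|_a^2\lesssim\delta^{-1}(1+n^2/k^4)|u|_a^2 .
$$
This stable decomposition bounds the reciprocal of the smallest eigenvalue [TW, Chapter 2]. The largest eigenvalue is at most $2^d+1$, since no point lies in more than $2^d$ of the sets $\Omega_i'$. ∎

Combining Theorems 3.1 and 3.9 with $\kappa_k\ge1$ gives (1.2).

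**Corollary 3.10.** Let Assumptions 1 and 2 hold with fixed $d,\eta,\delta,\gamma,C_g$. Then $\kappa_k\asymp1+n^2/k^4$, uniformly in $h$. In particular, $\kappa_k$ stays bounded as $n\to\infty$ if and only if $k/\sqrt n$ stays bounded away from zero.

The elliptic experiments of [LWSP] have $n\le12$. For $k\ge2$ the patch width $2k+1$ then already exceeds $\sqrt n$, so their stable iteration counts are consistent with the corollary.

## 4. Condition number estimates for nonperiodic coefficients

We keep the mesh of Section 3 and use the weight of [LWSP]. In this section $\rho\in\{1,\eta\}$ is constant on each subdomain. So the auxiliary spaces and the normalized forms $s_i$ do not depend on $\rho$.

### 4.1. Large patches at fixed contrast

The example below uses the singularity at the tip of a conducting wedge, of the type studied by Kellogg [K]. An exit measure concentrates near such a tip. A very small change of $w$ there can then imitate the mean value property (3.3).

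Let $d=2$ and fix $h$. For an integer $M$, let $\rho_M=\eta$ on the unit squares that meet one of the wedges
$$
\{|y_2-lM|<y_1<M/4\},\qquad l\in\mathbb Z,
$$
and let $\rho_M=1$ elsewhere. In this subsection, "periodic" means $M$-periodic in the second variable.

**Lemma 4.1.** There is an absolute constant $\eta$ with the following property. For every integer $t\ge1$ and all large $M$, there is a periodic nodal function $\beta_t$ on the line $y_1=-t$ such that
$$
M^{-1}\sum_{\text{one period}}\beta_t^2\le C_{t,h}M^{-1/2},
$$
and whose bounded periodic harmonic extension to $y_1>-t$ tends to $1$ exponentially as $y_1\to\infty$.

*Proof.* Let $u$ be the positive periodic harmonic function in $y_1>-t$ that vanishes on the line and has $u-y_1$ bounded. For $y_1>M/4+1$, the operator $A$ is the five-point Laplacian. By separation of variables, the bounded extension of any periodic data $\beta$ converges exponentially to a constant. By Green's formula, that constant is
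$$
M^{-1}\sum_{\text{one period}}\beta(y)\,u(y+he_1).
$$
We take $\beta_t=M/u(-t+h,0)$ at the nodes $(-t,lM)$ and zero elsewhere. It remains to prove $u(-t+h,0)\ge c_{t,h}M^{3/4}$.

Use polar coordinates $(r,\varphi)$. Choose a function $0\le f\le1$ supported in $\{y_1>0,\ 10<r<M/4\}$, with $|\nabla f|\le C/r$, and with $f=1$ on $\{|\varphi|\le\pi/3,\ 20\le r\le M/8\}$. Where $\rho_M=\eta$, its interpolant varies only for $r\le21$ or $r\ge M/8-1$. So $a(f,f)\le C(\log M+\eta)$ with an absolute constant $C$.

Apply (3.2), in which $a(u,f^2/u)=0$, and keep only the edges with $f=1$ at both ends. Since $(s-s')^2/(ss')\ge(\log s-\log s')^2$, we get
$$
\eta\int_W|\nabla\log u|^2\le C(\log M+\eta),\qquad W=\{|\varphi|<\pi/4,\ 22<r<M/9\}.
$$
Let $\log M\ge\eta$. By the Cauchy–Schwarz inequality, the means of $\log u$ over the two arcs of $\partial W$ differ by at most $C\eta^{-1/2}\log M$. Fix $\eta$ so that $C\eta^{-1/2}\le1/4$.

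For $y_1>M/4+1$, the average of $u$ over a period is positive and affine with slope $1$. So (H) gives $u\gtrsim M$ on the outer arc. Hence $u\gtrsim M^{3/4}$ at some node next to the inner arc. A path whose length is bounded in terms of $t$ and $h$ joins that node to $(-t+h,0)$, and the values of $u$ at neighboring interior nodes are comparable. ∎

**Theorem 4.2.** Let $d=2$, fix $h$ and $\delta$, and select only the constants on floating subdomains as auxiliary functions. Let $\eta$ be as in Lemma 4.1. For every $K$ and all sufficiently large even $n$, there is a coefficient $\rho\in\{1,\eta\}$ on $\Omega=(0,2n)\times(0,n)$, constant on each subdomain, such that $\kappa_k\ge K$ for $k=n$.

*Proof.* We choose large integers $L$, $M$, $n$ in this order. The constants $c,C$ do not depend on them.

*Construction.* Put $t_0=n/2$, $t_1=3n/2$ and $\rho(x)=\rho_M(x_1-t_0-2L,x_2)$. The patches are
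$$
\omega_i=\begin{cases}(0,t_1+s)\times(0,n),&i_1=t_0+s-1<n,\\(t_0+s,2n)\times(0,n),&i_1=t_1+s\ge n.\end{cases}
$$
Fix a nonzero $b\in C_c^\infty(-1,1)$, and let
$$
b_L=b(\cdot/L),\qquad S=\sin(\pi x_2/n),\qquad\lambda=\frac{\sinh(\pi/2)}{\sinh(3\pi/2)}.
$$
The number $\bar x=\langle g_i,x_1-i_1\rangle\in[0,1]$ is the same for all floating $\Omega_i$. We take $w=w_1+w_2$, where
$$
w_1=\big(b_L(x_1-t_1)+\lambda b_L(x_1-t_0+1-\bar x)\big)S .
$$
The function $w_2$ vanishes except at the nodes of the lines $x_1=t_0+s$, with $s\in\mathbb Z$ and $|s|\le L$. There it equals
$$
\big(\lambda^{-1}b_L(s+\bar x)-\lambda b_L(s+1-\bar x)\big)\,\beta_{2L-s}\,S .
$$

By Lemma 4.1, we can choose $M$ so that $\|w_2\|^2\le nL^{-3}$ for all $n\ge M$. Near the support of $w$ we have $\rho=1$, so $Aw_1=O(L^{-2})$ in $\Omega$. Since $h$ is fixed, it follows that
$$
|w|_a^2\ge cn/L,\qquad\sum_i|P_{\Omega_i'}w|_a^2\le C\sum_{x\in\Omega}|Aw(x)|^2\le CnL^{-3}. \tag{4.1}
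$$

*The harmonic replacements.* If $|s|>L+2$, both $w$ and $\mathcal H_{\omega_i}w$ vanish on $\Omega_i$. Let $\omega$ be one of the other patches, and let $\ell$ be its side inside $\Omega$. On $\ell$ we have $w=\beta S$ with $\beta$ periodic. Let $Y$ be the bounded periodic harmonic extension of $\beta$ to the half-plane containing $\omega$. By construction it tends exponentially to
$$
Y_\infty=\begin{cases}b_L(s),&i_1<n,\\\lambda^{-1}b_L(s+\bar x),&i_1\ge n.\end{cases}
$$

Let $v_0$ interpolate the solution of Laplace's equation in $\omega$ with data $S$ on $\ell$ and zero on the other sides. This solution is $S$ times a hyperbolic sine. Put $Z=Y-Y_\infty$ and $v=Y_\infty v_0+ZS$, and set $v$ to zero on the side opposite $\ell$, which is an exponentially small change. Then $v=w$ on $\partial\omega$.

Let $f\in V_h(\omega)$. The gradient of $v_0$ and its interpolation error in energy are both $O(1/n)$, and $\rho\ne1$ only on an area $O(Mn)$. So $|a(v_0,f)|\le C_{L,M}n^{-1/2}|f|_a$. Since $a(Z,Sf)=0$, we also have
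$$
a(ZS,f)=\sum_{\{x,y\}}c_{xy}\big(S(x)-S(y)\big)\big(Z(y)f(x)-Z(x)f(y)\big).
$$
This sum obeys the same bound, because $|\nabla S|\le\pi/n$, $Z$ decays exponentially away from $\ell$, and $f=0$ on $\ell$.

Therefore $|\mathcal H_\omega w-v|_{a(\omega)}\le C_{L,M}n^{-1/2}$. Integrating along horizontal lines, the $L^2$ norm of $\mathcal H_\omega w-v$ on any column of subdomains in $\omega$ is at most $C_{L,M}$.

*Conclusion.* On the column of subdomains whose patch is $\omega$, we have $v=\lambda Y_\infty S+O(C_{L,M}/n)$. For the floating subdomains of that column, Taylor's formula gives
$$
\langle g_i,w_1\rangle=\lambda Y_\infty\langle g_i,S\rangle+O(L^{-2}+n^{-1}).
$$
The leading terms cancel in $P_\omega w=w-\mathcal H_\omega w$. Summing over the $O(L)$ columns, we obtain
$$
\sum_i\|\pi_iP_{\omega_i}w\|_{s_i}^2\le CnL^{-3}+C\|w_2\|^2+C_{L,M}\le CnL^{-3}
$$
for large $n$. Assumption 1 holds with $\gamma\gtrsim\delta$, so (2.2) and (4.1) give $\kappa_k\ge cL^2$. ∎

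### 4.2. High contrast inclusions

Now fix $d\ge2$, $\Omega$, $h$, $\delta$, $\Lambda$ and $k$. Let $\mathcal D$ be a union of closed subdomains, and let $\rho=\eta$ on $\mathcal D$ and $\rho=1$ elsewhere. Denote by $\mathcal D_1,\dots,\mathcal D_J$ the connected components of $\mathcal D$ that do not meet $\partial\Omega$. In this subsection, constants may depend on everything except $\eta$. The sufficient condition below resembles the buffer zone condition of [OZ].

**Theorem 4.3.**

(a) Suppose that each $\mathcal D_l$ is contained in the open patch $\omega_{i(l)}$ of some subdomain $\Omega_{i(l)}\subset\mathcal D_l$. Then $\sup_{\eta\ge1}\kappa_k<\infty$.

(b) Suppose that Assumption 1 holds for $\eta=1$, and that some $\mathcal D_l$ is contained in no open patch. Then $\kappa_k\ge c\eta$.

*Proof.* (a) It suffices to consider large $\eta$. Let $\psi_l=G_{\omega_{i(l)}}g_{i(l)}\in V_0^k$, so that $|\psi_l|_a\le C$. As $\eta\to\infty$, $\psi_l$ converges to the Galerkin solution $\psi_l^\infty$ in the space $\{v\in V_h(\omega_{i(l)}):\nabla v=0\text{ in }\mathcal D\}$.

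Form a network by contracting each $\mathcal D_j$ to one node and joining the other components of $\mathcal D$ to the boundary. Then $\psi_l^\infty$ is the Green function of $\omega_{i(l)}$ in this network, with pole $\mathcal D_l$. We claim that the matrix $T_{lj}=\psi_l^\infty(\mathcal D_j)$ is invertible.

Suppose $Tf=0$, and let $w$ be the potential in $\Omega$ of the charges $f_j$ at the nodes $\mathcal D_j$. Then $w$ is harmonic at all other interior nodes. Also $a(w,\psi_l^\infty)=(Tf)_l=0$, so $w(\mathcal D_l)$ is the average of $w$ under the exit measure from $\omega_{i(l)}$.

If $w$ had a positive maximum, take a maximizing node closest to the boundary in graph distance, and a shortest path from it to the boundary. If the node is not one of the $\mathcal D_l$, the next node of the path is also maximizing. If it is $\mathcal D_l$, the first node of the path outside $\omega_{i(l)}$ has positive exit measure, so it is maximizing. Both contradict the choice of the node. The same argument applies to $-w$, so $w=0$ and $f=0$.

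Hence the matrices $(\langle g_{i(j)},\psi_l\rangle)$ have uniformly bounded inverses for large $\eta$. Given $u\in V_h$, we can therefore find $u_0\in\operatorname{span}\{\psi_l\}$ with $|u_0|_a\le C|u|_a$ and $\langle g_{i(j)},u-u_0\rangle=0$ for all $j$.

On each component of $\mathcal D$, the function $v=u-u_0$ has a vanishing average or vanishes at a boundary node. The discrete Poincaré inequality on each component and in $\Omega$ gives $\int\rho v^2\le C|v|_a^2$. Since $h$ is fixed, any nodal partition of unity splits $v$ into local functions of total energy at most $C\int\rho v^2$. This is a stable decomposition of $u$, uniformly in $\eta$.

(b) Let $x$ be a node of $\mathcal D_l$, and let $w=G_\Omega(x,\cdot)$. The nodal indicator of $\mathcal D_l$ has energy independent of $\eta$, so $|w|_a^2\ge c$.

Every $v\in V_h(\omega_i)$ vanishes at some node of $\mathcal D_l$, so $v(x)^2\le C\eta^{-1}|v|_a^2$. The Green function $P_{\omega_i}w$ is largest at its pole. Hence
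$$
0\le P_{\omega_i}w\le|P_{\omega_i}w|_a^2\le C/\eta,
$$
and also $|P_{\Omega_i'}w|_a^2\le C/\eta$ because $\Omega_i'\subset\omega_i$. Assumption 1 holds with $\gamma^2\ge c/\eta$. The denominator in (2.2) is therefore at most $C/\eta$. ∎

A closed box of subdomains away from $\partial\Omega$ fits into an open patch exactly when all its sides are at most $2k-1$. In that case it fits into the patch of one of its central subdomains.

**Corollary 4.4.** Let Assumption 1 hold for $\eta=1$, and let every $\mathcal D_l$ be a box. Then $\kappa_k$ is bounded uniformly in $\eta$ if and only if no $\mathcal D_l$ has a side longer than $2k-1$ subdomains.

In the elliptic Model 3 of [LWSP], the interior inclusion is two subdomains wide for $n=8$ and three wide for $n=12$. In both cases the geometric condition first holds at $k=2$. Their Table 4 ($n=8$, contrast $10^6$) shows 34–37 iterations for $k=1$ and 19–21 for $k=2$. Their Table 5 shows 18–20 iterations for $k=2$, for both values of $n$ and contrasts from $10^4$ to $10^8$.

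## 5. Conclusion

Dropping the penalty leaves the global coarse space unchanged, but it changes the localization from exponential to algebraic. For periodic data and nondegenerate loads on uniformly meshed boxes, at fixed contrast and overlap, the condition number has exact order $1+n^2/k^4$. Without periodicity, patches covering half of the domain can be too small even at fixed contrast. On a fixed mesh with nondegenerate loads, the method is robust for box inclusions made of subdomains exactly when each interior inclusion fits into a patch.

We have not determined the sharp dependence of (1.2) on the overlap, the contrast or the threshold $\Lambda$. For the plane wave discretization of the Helmholtz equation in [LWSP], we have no result beyond the conditional lower bound of Theorem 2.2.
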